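# A SHORT CONVERGENCE PROOF FOR RANDOMIZED SVD-BASED RANK-1 APPROXIMATION OF A GENERIC SYMMETRIC TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Chu, and Chu proposed to compute a rank-1 approximation of a real symmetric tensor by repeatedly replacing two factors with a dominant singular vector, taken to be an eigenvector, of a symmetric matrix. This paper gives a short proof of their main convergence theorem. For almost every symmetric tensor and every choice of starting vectors, the factors in both of their randomized algorithms converge, with probability one, to a common vector. The proof uses Sard's theorem, unique factorization of polynomials, and a telescoping sum. It needs no gap between singular values. For their cyclic algorithm, convergence is obtained for almost every tensor under the assumption, also made in the original proof, that the limiting matrices have simple dominant singular values. A counterexample shows that this assumption cannot be dropped if the starting vectors are arbitrary.

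**Key words.** symmetric tensor, best rank-1 approximation, singular value decomposition, convergence analysis, Sard's theorem

**AMS subject classifications.** 15A18, 15A69, 65F99

## 1. Introduction.

Fix integers $n,k\ge 2$. Let $\mathcal S$ be the space of real arrays $T=[\tau_{i_1,\ldots,i_k}]\in\mathbb R^{n\times\cdots\times n}$ that are invariant under all permutations of their $k$ indices. Let $X$ be the compact manifold of tuples $x=(\mathbf x^{(1)},\ldots,\mathbf x^{(k)})$ of unit vectors in $\mathbb R^n$. The generalized Rayleigh quotient of $T\in\mathcal S$ at $x$ is

$$T(x):=\left\langle T,\mathbf x^{(1)}\otimes\cdots\otimes\mathbf x^{(k)}\right\rangle .$$

The multiple of $\mathbf x^{(1)}\otimes\cdots\otimes\mathbf x^{(k)}$ nearest to $T$ has coefficient $T(x)$ and lies at squared distance $\|T\|_F^2-T(x)^2$ from $T$. Best rank-1 approximations therefore correspond to maximizers of $|T(x)|$.

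Alternating least squares improves one factor at each step. Its iterates were shown to converge for generic tensors in [11] and, by the Łojasiewicz inequality, for all tensors in [10]. Improving two factors at once by a singular value decomposition (SVD) was proposed in [2]; see also [5]. Guan, Chu, and Chu [4] gave three such algorithms for symmetric tensors. Their main result [4, Theorem 5.6] states that the iterates of the post-randomized algorithm converge for almost all $T\in\mathcal S$.

The proof in [4], the only one we know, has four steps. It spreads a subsequential limit to all factors, isolates that limit by parameter continuation for polynomial systems, uses continuity of the dominant singular vector, and applies a lemma from [7] on isolated accumulation points. Two of these steps need further justification. The first treats the permutations along a convergent subsequence as uniformly distributed, although the subsequence is selected after they are drawn. The third requires the limiting dominant singular value to be simple.

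We replace all four steps with the following observation. *For almost every $T$, a critical value of $T(x)$ determines the factors of $x$ up to order and sign.* An update makes two factors equal and leaves the others alone. If it cannot change the collection of factors, then those two were already parallel. This proves the theorem for all starting vectors, with probability one. It also covers the other randomized algorithm, whose analysis is omitted in [4].

The observation has close predecessors. Friedland [1, Section 6] separated the critical values at the *symmetric* critical points of a generic tensor. Friedland and Ottaviani [3, Section 7] showed that the *global maximizers* generically agree up to order and sign, and the idea of comparing products of linear forms comes from their work. We need the statement for all critical points, symmetric or not, and obtain it directly from Sard's theorem. Our Lemma 5.2 is a randomized counterpart of [2, Theorem 5], proved by the expected-gain argument familiar from random coordinate descent [8].

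Section 2 collects notation and two standard facts. Section 3 proves the observation, Section 4 describes the algorithms, and Section 5 proves convergence. The examples in Section 6 explain two conventions in the statement. The cyclic algorithm, which needs an extra assumption, is treated in the Appendix. The main proof uses neither the examples nor the Appendix.

## 2. Basics.

Write $[\![k]\!]=\{1,\ldots,k\}$, and call a two-element subset of $[\![k]\!]$ a *pair*. We regard $T$ as a symmetric multilinear form, and mark an uncontracted index by a dot. The symbol $\mathbf w^k$ denotes $\mathbf w\otimes\cdots\otimes\mathbf w$. "Almost all" refers to Lebesgue measure on $\mathcal S$.

A tuple $x$ is *critical* if the derivative of $T:X\to\mathbb R$ vanishes at $x$. Changing the signs of factors preserves criticality. A tuple $(\mathbf v,\ldots,\mathbf v)$ is critical exactly when $T(\mathbf v,\ldots,\mathbf v,\cdot)$ is a multiple of $\mathbf v$.

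For a symmetric matrix $C$, let $\sigma(C)$ be its largest singular value. A *dominant vector* of $C$ is a unit eigenvector with eigenvalue $\pm\sigma(C)$. The spectral theorem gives the following.

**LEMMA 2.1.** *The maximum of $|\mathbf y^\top C\mathbf z|$ over unit vectors is $\sigma(C)$. It is attained at $\mathbf y=\mathbf z=\mathbf u$ exactly when $\mathbf u$ is a dominant vector. If $\sigma(C)$ is a simple singular value, the only maximizers are $(\pm\mathbf u,\pm\mathbf u)$.*

For a pair $\beta$, let $C_\beta(x)$ be the symmetric matrix obtained by contracting $T$ with the $k-2$ factors of $x$ outside $\beta$. The continuous function $g_\beta(x):=\sigma(C_\beta(x))$ is the largest value of $|T|$ obtainable by changing the two factors in $\beta$. Hence

$$|T(x)|\le g_\beta(x)\le\|T\|_F. \tag{2.1}$$

If $|T(x)|=g_\beta(x)$ for a family of pairs covering $[\![k]\!]$, then $x$ is an extremum in each factor separately, and so is critical.

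A *$\beta$-update* of $x$ replaces both factors in $\beta$ with the same dominant vector of $C_\beta(x)$. The resulting tuple $x'$ satisfies

$$|T(x')|=g_\beta(x). \tag{2.2}$$

Sard's theorem says that almost every point in the target of a smooth map between manifolds is a regular value, meaning that the derivative is onto at each of its preimages. We use it through the following case of the transversality theorem [6, Chapter 2].

**LEMMA 2.2.** *Let $M$ be a smooth manifold and $F:\mathcal S\times M\to\mathbb R^r$ a smooth map. Suppose that $T\mapsto F(T,m)$ is affine and onto for every $m$. Then, for almost all $T$, the derivative of $F(T,\cdot)$ has rank $r$ at each of its zeros.*

*Proof.* Since $F$ is a submersion, $Z=F^{-1}(0)$ is a manifold, with tangent vectors given by $D_TF\,\dot T+D_mF\,\dot m=0$. Almost every $T$ is a regular value of the projection $Z\to\mathcal S$. At a point $(T,m)\in Z$ over such a value, the tangent equation has a solution $\dot m$ for every $\dot T$. Thus the range of $D_mF$ contains that of $D_TF$, which is $\mathbb R^r$. ∎

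## 3. Symmetric best rank-1 approximation.

Let $\mathcal L(x)$ be the multiset of the $k$ lines spanned by the factors of $x$. The next lemma contains all the genericity we need. Part (b) serves only to fix the sign of the limit.

**LEMMA 3.1.** *Almost all $T\in\mathcal S$ have the following properties.*

(a) *If $x$ and $y$ are critical and $|T(x)|=|T(y)|$, then $\mathcal L(x)=\mathcal L(y)$.*

(b) *If $(\mathbf v,\ldots,\mathbf v)$ is critical, then the first entry of $\mathbf v$ is nonzero.*

*Proof.* (a) Associate with $x$ the polynomial $p_x(\mathbf w)=\prod_{\ell=1}^k\mathbf w^\top\mathbf x^{(\ell)}$. On the open subset $M=\{(x,y):p_x\ne p_y\}$ of $X\times X$, put

$$F(T,x,y)=T(x)-T(y).$$

This linear functional of $T$ is nonzero, because its value at $T=\mathbf w^k$ is $p_x(\mathbf w)-p_y(\mathbf w)$. By Lemma 2.2, for almost all $T$ there is no point of $M$ at which $F(T,\cdot)$ and its derivative both vanish.

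Now let $x,y$ be as in (a). After changing the sign of a factor if necessary, $T(x)=T(y)$. Both $T(x)-T(y)$ and its derivative then vanish at $(x,y)$, so $(x,y)\notin M$. Thus $p_x=p_y$, and unique factorization of polynomials gives $\mathcal L(x)=\mathcal L(y)$.

(b) Let $M$ consist of all $(\mathbf v,\lambda)$, where $\lambda\in\mathbb R$ and $\mathbf v$ is a unit vector with first entry zero. Put

$$F(T,\mathbf v,\lambda)=T(\mathbf v,\ldots,\mathbf v,\cdot)-\lambda\mathbf v\in\mathbb R^n.$$

The linear part in $T$ sends $\mathbf w^k$ to $(\mathbf w^\top\mathbf v)^{k-1}\mathbf w$, and these vectors span $\mathbb R^n$. So Lemma 2.2 applies. Since $\dim M=n-1$, rank $n$ is impossible, and $F(T,\cdot)$ has no zeros for almost all $T$. ∎

We call $T$ *regular* if it satisfies (a) and (b). The following known result [3, Theorem 2] shows how (a) will be used.

**COROLLARY 3.2.** *The best rank-1 approximation of a regular tensor is unique and symmetric.*

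*Proof.* All maximizers of $|T|$ are critical, so they share one multiset of lines. A $\beta$-update of a maximizer is again a maximizer. Cancelling the $k-2$ unchanged lines shows that both factors in $\beta$ were parallel to the new vector. As $\beta$ is arbitrary, the multiset consists of one line repeated $k$ times. ∎

## 4. Computation.

We number the algorithms as in [4] and run them without a stopping criterion. Step $t\ge1$ forms a symmetric matrix $C_t$, computes a dominant vector $\mathbf u_t$ with nonnegative first entry, and records $\mu_t=\sigma(C_t)$.

When $\sigma(C_t)$ is simple, $\mathbf u_t$ is just the dominant singular vector. Otherwise, any dominant vector may be selected, by any rule depending on the history so far. That $\mathbf u_t$ is an eigenvector is the convention expressed by the identity $\mu_t=|\mathbf u_t^\top C_t\mathbf u_t|$ in [4, (5.1)].

### 4.1. Cyclic and random updates.

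A *run* starts at any $x_0\in X$ and obtains $x_t$ from $x_{t-1}$ by a $\beta_t$-update, using $C_t=C_{\beta_t}(x_{t-1})$ and the vector $\mathbf u_t$.

**Algorithm 4.1** (cyclic). Let $\beta_t$ pass repeatedly through $\{1,2\},\ldots,\{k-1,k\},\{k,1\}$.

**Algorithm 4.2** (randomized). Draw the pairs $\beta_t$ independently and uniformly.

### 4.2. Post-randomized updates.

**Algorithm 4.3** (post-randomized). Store $k$ unit vectors $\mathbf w^{(1)},\ldots,\mathbf w^{(k)}$. At step $t$:

1. Form $C_t=T(\mathbf w^{(1)},\ldots,\mathbf w^{(k-2)},\cdot,\cdot)$ and compute $\mathbf u_t$.
2. Draw a pair $\gamma_t$ uniformly and independently of the past.
3. Overwrite the two stored vectors in positions $\gamma_t$ with $\mathbf u_t$.

The resemblance between the two randomized algorithms is noted in [4, Section 4.3]. They differ only by a relabelling.

**LEMMA 4.1.** *After its first step, Algorithm 4.3 produces the same $C_t$ and $\mathbf u_t$ as a run of Algorithm 4.2.*

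*Proof.* Put $y_t=(\mathbf w^{(1)},\ldots,\mathbf w^{(k-2)},\mathbf u_t,\mathbf u_t)$, using the stored vectors that define $C_t$. Deleting the positions $\gamma_t$ from $y_t$ leaves, up to order, the vectors that define $C_{t+1}$. Indeed, if $\gamma_t$ has $j$ elements in $[\![k-2]\!]$, both lists arise by discarding those $j$ stored vectors and including $j$ copies of $\mathbf u_t$.

Start with $x_1=y_1$. Suppose that $x_t$ is a rearrangement of $y_t$, by a permutation determined before $\gamma_t$ is drawn. Let $\beta_{t+1}$ be the pair of positions in $x_t$ corresponding to $\gamma_t$. It is uniform and independent of the past. By symmetry of $T$, we have $C_{\beta_{t+1}}(x_t)=C_{t+1}$. Updating with $\mathbf u_{t+1}$ gives a rearrangement $x_{t+1}$ of $y_{t+1}$, which completes the induction. ∎

## 5. Convergence analysis.

We first use the objective values to show that accumulation points are critical. Lemma 3.1 then forces convergence.

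### 5.1. Convergence of objective values.

The two lemmas in this subsection hold for every $T\in\mathcal S$. The first is immediate from (2.1) and (2.2).

**LEMMA 5.1.** *In every run, $\mu_t=|T(x_t)|$ is nondecreasing and converges to a limit $\mu\le\|T\|_F$.*

**LEMMA 5.2.** *In Algorithm 4.2, with probability one, every accumulation point of $\{x_t\}$ is critical.*

*Proof.* Consider the average gain

$$h(x)=\binom k2^{-1}\sum_\beta\bigl(g_\beta(x)-|T(x)|\bigr).$$

It is continuous and nonnegative, and its zeros are critical by the remark after (2.1). Since $\beta_{t+1}$ is uniform and independent of $x_t$, (2.2) gives $\mathbb E\,h(x_t)=\mathbb E(\mu_{t+1}-\mu_t)$. Summing over $t\ge 1$ yields

$$\mathbb E\sum_{t\ge1}h(x_t)\le\|T\|_F.$$

With probability one the series is finite, so $h(x_t)\to0$ and $h$ vanishes at every accumulation point. ∎

### 5.2. Convergence of iterates.

The remaining step is deterministic.

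**LEMMA 5.3.** *Let $T$ be regular. Suppose that every accumulation point of a run is critical, and that the pairs used infinitely often form a connected graph on $[\![k]\!]$. Then $\mathbf u_t\to\mathbf v$ and $x_t\to(\mathbf v,\ldots,\mathbf v)$ for some unit vector $\mathbf v$.*

*Proof.* All accumulation points have $|T|=\mu$. By Lemma 3.1(a), they share one multiset of lines $\mathcal L$. Choose disjoint open neighborhoods, in projective space, of the distinct lines in $\mathcal L$. Give a vector the *label* $L$ if its span lies in the neighborhood of $L$.

The tuples whose $k$ factors have multiset of labels $\mathcal L$ form an open set containing every accumulation point. By compactness, this set contains $x_t$ for all $t\ge t_0$, for some $t_0$.

Consider an update after time $t_0$. It keeps $k-2$ labels and makes the other two equal. Since the multiset is $\mathcal L$ both before and after, the two updated positions already carried their new label. Thus no position changes its label after $t_0$, and the two positions of every pair used after $t_0$ have the same label. By connectedness, all labels coincide.

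Every accumulation point therefore has the form $(\pm\mathbf v,\ldots,\pm\mathbf v)$ for one unit vector $\mathbf v$. By Lemma 3.1(b), we may take the first entry of $\mathbf v$ to be positive. As $\mathbf u_t$ is a factor of $x_t$, it can accumulate only at $\pm\mathbf v$, and its sign convention excludes $-\mathbf v$. Hence $\mathbf u_t\to\mathbf v$. Every position is overwritten infinitely often, so every factor tends to $\mathbf v$. ∎

We can now prove [4, Theorem 5.6], together with its analogue for Algorithm 4.2.

**THEOREM 5.4.** *Let $T$ be regular, as almost all symmetric tensors are. Run Algorithm 4.2 or 4.3 from any unit starting vectors, with any rule for selecting dominant vectors. With probability one, $\mathbf u_t$ and all $k$ factors converge to the same unit vector $\mathbf v$. This limit is a dominant vector of $T(\mathbf v,\ldots,\mathbf v,\cdot,\cdot)$.*

*Proof.* With probability one, every pair is drawn infinitely often. For Algorithm 4.2, convergence follows from Lemmas 5.2 and 5.3. For Algorithm 4.3, Lemma 4.1 then gives $\mathbf u_t\to\mathbf v$, and the stored vectors follow because each is overwritten infinitely often. In both cases $C_t\to T(\mathbf v,\ldots,\mathbf v,\cdot,\cdot)$. Passing to the limit in $|\mathbf u_t^\top C_t\mathbf u_t|=\sigma(C_t)$ proves the last assertion. ∎

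As in [4], the limit need not give a globally best approximation.

## 6. Examples.

Both examples have $n=2$ and hold on open sets of tensors, so genericity cannot exclude them. Entries not determined by the listed ones and symmetry are zero.

**Example 1.** *In case of a tie, the singular vector must be chosen as an eigenvector.* Let $k=3$, and let $T$ be near the tensor with $\tau_{112}=1$. There is a unit vector $\mathbf y$ near $\mathbf e_1$ for which $A=T(\mathbf y,\cdot,\cdot)$ has trace zero. Then $A^2=\lambda^2I$ with $\lambda$ near $1$, so every unit vector is a dominant singular vector of $A$.

Take $\mathbf z=A\mathbf y/\lambda$, which is near $\mathbf e_2$. The matrix $B=T(\mathbf z,\cdot,\cdot)$ is near $\operatorname{diag}(1,0)$, and $B\mathbf y=A\mathbf z=\lambda\mathbf y$. So $\mathbf y$ is its dominant vector. If arbitrary dominant singular vectors were allowed, Algorithm 4.3 could pass between $\mathbf y$ and $\pm\mathbf z$ forever.

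**Example 2.** *Convergence need not hold for every sequence of draws.* Let $k=4$, and suppose that Algorithm 4.3 always draws $\{1,2\}$. Then $\mathbf u_{t+1}$ is a dominant vector of $T(\mathbf u_t,\mathbf u_t,\cdot,\cdot)$. For $\tau_{1122}=1$ and $\mathbf u_t=(\cos\theta,\sin\theta)^\top$, this matrix is

$$\begin{bmatrix}\sin^2\theta&\sin2\theta\\ \sin2\theta&\cos^2\theta\end{bmatrix}.$$

The induced map on lines exchanges the two coordinate axes and has derivative $-2$ at each. Its second iterate has derivative $4\neq1$ there. By the implicit function theorem, the two-cycle persists for all nearby tensors.

## 7. Conclusion.

For almost every symmetric tensor, critical points with equal values have the same factors up to order and sign. Random updates have only critical accumulation points, with probability one, and an update that preserves the collection of factors can act only on two parallel ones. These facts prove convergence of both randomized algorithms without following singular vectors continuously.

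## 8. Appendix.

Convergence of the cyclic algorithm to a common vector is stated for almost all tensors in [4, Theorem 8.4]. Its proof assumes, within [4, Lemma 8.1], that the limiting matrices are nonsingular and have simple dominant singular values. The second assumption suffices.

**THEOREM 8.1.** *Let $T$ be regular. Suppose that, in a run of Algorithm 4.1, every accumulation point of $\{C_t\}$ has a simple dominant singular value. Then $\mathbf u_t$ and all $k$ factors converge to the same vector.*

*Proof.* Let $z_0$ be an accumulation point of $\{x_t\}$. Choose times $t$, all congruent modulo $k$, along which $(x_t,\ldots,x_{t+k})\to(z_0,\ldots,z_k)$. If $\beta$ is the pair used in the $i$th of these steps, then $z_{i-1}$ and $z_i$ agree outside $\beta$, and

$$|T(z_{i-1})|=|T(z_i)|=g_\beta(z_{i-1})=\mu .$$

The matrix $C_\beta(z_{i-1})$ is an accumulation point of $\{C_t\}$. By Lemma 2.1, $z_i$ differs from $z_{i-1}$ only in signs. Consequently $g_\beta(z_0)=|T(z_0)|$ for all the cyclic pairs, and $z_0$ is critical. Lemma 5.3 applies. ∎

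The assumption does not follow from genericity of $T$. Thus [4, Theorem 8.4], read without it and with arbitrary starting vectors, is false. The failure resembles Powell's cycling examples for coordinate search [9].

**PROPOSITION 8.2.** *For $n=2$ and $k=4$, there is a nonempty open set of symmetric tensors, each admitting a run of Algorithm 4.1 in which every $\sigma(C_t)$ is simple but $\mathbf u_{2t}$ and $\mathbf u_{2t+1}$ converge to nonparallel vectors.*

*Proof.* Write $\mathbf u_{-1},\mathbf u_0$ for the third and fourth starting vectors. The algorithm then has $C_{t+1}=T(\mathbf u_{t-1},\mathbf u_t,\cdot,\cdot)$. Put

$$[m_{ij}(r,s)]=T\bigl((1,r)^\top,(1,s)^\top,\cdot,\cdot\bigr).$$

The vector $(1,z)^\top$ is an eigenvector of this matrix exactly when

$$E(r,s,z):=m_{12}(1-z^2)-(m_{11}-m_{22})z=0.$$

For $z\ne0$, its eigenvalue minus the other eigenvalue is $m_{12}(z+1/z)$. If the trace and $m_{12}z$ are positive, it therefore spans the dominant direction, and the dominant singular value is simple.

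Let $T_0$ have $\tau_{1111}=3$, $\tau_{1122}=4$, $\tau_{2222}=8$, and $\tau_{1112}=\tau_{1222}=0$. For this tensor,

$$m_{11}=3+4rs,\qquad m_{12}=4(r+s),\qquad m_{22}=4+8rs.$$

At $(r,s)=(\frac12,-\frac12)$ the matrix is $2I$, and $(m_{12},m_{11}-m_{22})$ has Jacobian determinant $-16$. Hence each $T$ near $T_0$ has a point $(a,b)$ near $(\frac12,-\frac12)$ at which the matrix is a positive multiple of $I$.

Set $s_t=a+\epsilon_t$ for even $t$ and $s_t=b-\epsilon_t$ for odd $t$. For $T_0$, the gradient of $E$ is $(2,4,0)$ at both $(a,b,a)$ and $(b,a,b)$. For $T$ near $T_0$, the equation $E(s_{t-1},s_t,s_{t+1})=0$ can thus be solved locally as

$$\epsilon_{t-1}=\varphi_t(\epsilon_t,\epsilon_{t+1}). \tag{8.1}$$

Here $\varphi_t$ is smooth, depends only on the parity of $t$, and vanishes at the origin, where its gradient is close to $(2,0)$. For sufficiently small $\delta>0$, therefore, $0\le\epsilon_{t+1}\le\epsilon_t\le\delta$ implies

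$$\tfrac32\epsilon_t\le\epsilon_{t-1}\le3\epsilon_t. \tag{8.2}$$

Start from $(\epsilon_N,\epsilon_{N+1})=(\eta,0)$, with $N$ even and $0<\eta\le\delta/9$. Apply (8.1) backward until a term of even index first exceeds $\delta/9$, and rename that index $0$. By (8.2), all terms are at most $\delta$, and the length of this finite sequence tends to infinity as $\eta\to0$. A diagonal subsequence gives an infinite sequence satisfying (8.1) and (8.2), with $\delta/9\le\epsilon_0\le\delta$. In particular, $\epsilon_t>0$ and $\epsilon_t\to0$.

Near $(a,b)$ and $(b,a)$, the trace is positive and both partial derivatives of $m_{12}$ are close to $4$. Since $\epsilon_{t-1}\ge\frac32\epsilon_t>0$, the mean value theorem shows that $m_{12}(s_{t-1},s_t)$ is positive for odd $t$ and negative for even $t$. This is also the sign of $s_{t+1}$. Hence the unit vectors $\mathbf u_t$ along $(1,s_{t+2})^\top$, for $t\ge-1$, form a run with every $\sigma(C_t)$ simple. Their even and odd terms approach the directions $(1,a)^\top$ and $(1,b)^\top$. ∎

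In this run the second and third factors, recorded after each sweep, have different limits. The starting vectors are special. We do not decide whether, for almost all tensors, the cyclic algorithm converges from almost all starting vectors.
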